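\documentclass{article}
\usepackage{times,amsthm,amsfonts,amsmath,amssymb}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mas}{\mathrm{mas}}

\title{From Bandits to Experts:\\ A Short Proof via One Random Independent Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider adversarial online learning with side-observations, where choosing an action yields noisy estimates of the rewards of its neighbors in a graph that may change with time. Mannor and Shamir bounded the regret of their ELP algorithm in terms of the independence numbers of these graphs. We give a short, self-contained proof of their inequality, for the same algorithm, with the same constant, and for a wider range of learning rates. The graph enters through one random independent set, obtained by repeatedly sampling from the learner's own distribution. This set controls both the variance of the estimates and the cost of exploration. The same proof handles directed graphs.
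\end{abstract}

\section{Introduction}

In online learning, a decision maker picks one of $k$ actions in each of $T$ rounds, and tries to earn nearly as much as the best fixed action. The shortfall, called the \emph{regret}, depends on what is observed along the way. Exponential weighting gives regret $O(\sqrt{T\log k})$ in the experts setting, where every reward is seen. It gives $O(\sqrt{kT\log k})$ in the bandit setting, where only the chosen action's reward is seen \cite{ACFS02}.

Mannor and Shamir \cite{MS11} joined these two settings by letting a graph $G_t$ specify which actions are informative about which others at round $t$. Their main theorem says that for undirected graphs, an algorithm called ELP has regret $O(\sqrt{\log(k)\sum_t\alpha(G_t)})$, where $\alpha(G_t)$ is the size of a largest independent set of $G_t$. In their analysis, $\alpha(G_t)$ arises twice, through unrelated arguments. It bounds the variance of the reward estimates, and it bounds the amount of exploration.

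In this paper, we obtain both bounds from one thought experiment. Freeze a round, and keep drawing actions from the learner's distribution. Accept a draw unless a previously accepted action already reveals it. The accepted actions are independent, and together they reveal everything. Moreover, each action's share of the variance is at most the probability that it is accepted. Our contributions are the following:

\begin{itemize}
\item We prove the regret inequality of \cite[Theorem 2]{MS11} in full, with noisy and possibly negative estimates and with time-varying graphs. Beyond the experiment above, the proof uses only $\log x\le x-1$, and $e^x\le 1+x+x^2$ for $x\le 1$.
\item We account for exploration in one inequality, applied to the reward and the variance together. This removes the usual factors $1/(1-\gamma)$, where $\gamma$ is the exploration rate, along with the requirement $\gamma\le 1/2$.
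\item By changing one sentence, we also obtain the directed case \cite[Theorem 3]{MS11}, with the clique-partition number improved to the size of a largest acyclic set.
\item We point out that a factor of $2$ is lost in \cite{MS11} when the tuned learning rate is substituted into the inequality, and show that the resulting expression is not a valid bound.
\end{itemize}

\subsection{Related Work}

The variance bound in question is $\sum_i p_i/p(N_i)\le\alpha(G)$, where $p(N_i)$ is the probability of the closed neighborhood of $i$. In \cite{MS11} it is proved by repeatedly shifting weight along edges, using a convexity argument on a six-part decomposition of the sum. The simplest proof we know of in the online learning literature is the greedy peeling argument of Alon et al.\ \cite{ACGMMS17}, of which \cite{CCM20} gives a compact undirected version. One repeatedly selects the remaining node with the lightest neighborhood and deletes that neighborhood. One then splits the sum along the resulting partition, and compares denominators inside each part.

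The shortest earlier route to the ELP theorem that we know is thus the proof in \cite{MS11}, with peeling in place of weight shifting. That route also builds a second independent set to bound the exploration. It carries factors $1/(1-\gamma)$ through the potential argument and removes them separately from the first- and second-order terms, which takes another estimate of the exploration rate. Our proof has no extremal choice, no partition, no second set and no such factors. The Exp3-SET algorithm \cite{ACGM13,ACGMMS17} simplifies matters differently, by not exploring at all. Its analysis still rests on weight shifting or peeling. It is stated for exactly observed losses, and does not bound the regret of ELP.

The tools we use are classical. The potential function is that of EXP3 \cite{ACFS02}. Paying for exploration in proportion to the range of the rewards is also standard (e.g., \cite{ACDK15}); here the same step covers the variance too. Counting the nodes that precede all their neighbors in a random order is Boppana's proof of the Caro--Wei bound (see \cite{AS04}). Its weighted form, in which $i$ comes first with probability $p_i/p(N_i)$, is due to Emek et al.\ \cite{EHMPRR12} (see \cite[Lemma 2]{BHR18}), and already implies the variance bound. We have not seen it used for side-observations. Both inequalities in our lemma are known, from \cite{MS11} for undirected graphs and from \cite{ACGMMS17} for directed ones. What we add is their joint derivation from one sampling process, and the shorter path from there to the regret bound.

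\section{Problem Setting}

We use the model of \cite{MS11}. The actions are $[k]=\{1,\ldots,k\}$, and the rewards $g_i(t)\in[0,1]$ are arbitrary, unknown and fixed in advance. At round $t$, the learner chooses an action $i_t$ and earns $g_{i_t}(t)$.

Each action $i$ has a known neighborhood $N_i(t)\subseteq[k]$, which contains $i$. Whenever $i_t\in N_i(t)$, the learner obtains an estimate $\hat g_i(t)$ with
\[
\E\left[\hat g_i(t)\mid \text{earlier rounds},\ i_t\right]=g_i(t)
\qquad\text{and}\qquad |\hat g_i(t)|\le b,
\]
where $b>0$ is a fixed parameter. In particular, $0\le g_i(t)\le b$. The estimates of different actions may be dependent.

The graph $G_t$ has an arc from $l$ to $i\ne l$ when $l\in N_i(t)$, that is, when $l$ reveals $i$. It is undirected if this relation is symmetric. For a distribution $x$ on $[k]$ and a set $A\subseteq[k]$, we write $x(A)=\sum_{i\in A}x_i$.

\section{The ELP Algorithm}

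ELP mixes exponential weights with an exploration distribution, which is chosen so that the least observed action is observed as often as possible. For a graph $G$ with neighborhoods $N_i$, this is a linear program with value
\[
m(G)=\max_{s}\ \min_{i\in[k]}s(N_i),
\]
where $s$ ranges over the distributions on $[k]$. Algorithm~\ref{alg:elp} gives the pseudo-code, with the parameter choices of \cite[Theorem 2]{MS11}. All proofs are in the appendix.

\begin{algorithm}[h]
\caption{The ELP Algorithm \cite{MS11}}
\label{alg:elp}
\begin{algorithmic}
\STATE \textbf{Input:} learning rate $\beta$; for each $t$, a distribution $s(t)$ attaining $m(G_t)$.
\STATE Set $w_i(1)=1/k$ for all $i$, and $\gamma(t)=\beta b/m(G_t)$ for all $t$.
\FOR{$t=1,\ldots,T$}
\STATE Let $W_t=\sum_i w_i(t)$ and $u_i(t)=w_i(t)/W_t$.
\STATE Draw $i_t$ from $p(t)=(1-\gamma(t))\,u(t)+\gamma(t)\,s(t)$.
\STATE Let $q_i(t)=\sum_{l\in N_i(t)}p_l(t)$, the probability of observing $i$.
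\STATE Let $\tilde g_i(t)=\hat g_i(t)/q_i(t)$ if $i_t\in N_i(t)$, and $\tilde g_i(t)=0$ otherwise.
\STATE Set $w_i(t+1)=w_i(t)\exp(\beta\tilde g_i(t))$ for all $i$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Undirected Graphs}

\begin{theorem}\label{thm:main}
Suppose that every $G_t$ is undirected, and that $0<\beta<1/(b\max_t\alpha(G_t))$. Then for every action $j$, Algorithm~\ref{alg:elp} satisfies
\begin{equation}\label{eq:main}
\sum_{t=1}^T g_j(t)-\E\left[\sum_{t=1}^T g_{i_t}(t)\right]
~\le~ 3\beta b^2\sum_{t=1}^T\alpha(G_t)+\frac{\log k}{\beta}.
\end{equation}
If $\beta=\sqrt{\log(k)/(3b^2\sum_t\alpha(G_t))}$ lies in this range, then for this choice the right-hand side is
\begin{equation}\label{eq:tuned}
2b\sqrt{3\log(k)\sum_{t=1}^T\alpha(G_t)}.
\end{equation}
\end{theorem}

Since $\alpha(G_t)\le k$, our range for $\beta$ contains the range $(0,1/(2bk))$ of \cite{MS11}, and Eq.~(\ref{eq:main}) is exactly the inequality stated there. We return to the leading $2$ of Eq.~(\ref{eq:tuned}) in Sec.~\ref{sec:lower}.

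The idea of the proof is that the expected weight of action $i$ grows no faster than if its reward were $c_i=g_i+\beta b^2/q_i$. Exploration keeps $c_i$ in $[0,2b]$. Hence the average of $c$ under the weights exceeds its average under $p$ by at most $2b\gamma$. The average under $p$ is the learner's expected reward plus $\beta b^2\sum_i p_i/q_i$. The random independent set then bounds both $\gamma$ and this last sum.

\subsection{Directed Graphs}

Let $\mas(G)$ be the largest size of a set of nodes that induces no directed cycle, where two opposite arcs count as a cycle.

\begin{theorem}\label{thm:directed}
Thm.~\ref{thm:main} holds for directed graphs, with $\mas(G_t)$ in place of $\alpha(G_t)$ throughout.
\end{theorem}

An acyclic set has at most one node in each clique, so $\mas(G)$ is at most the clique-partition number $\bar\chi(G)$. Thus Thm.~\ref{thm:directed} implies the regret inequality of \cite[Theorem 3]{MS11}. Bounds in terms of $\mas(G_t)$ were obtained in \cite{ACGM13,ACGMMS17}, for Exp3-SET and for a high-probability variant of ELP.

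\section{Lower Bound}\label{sec:lower}

At the tuned value of $\beta$, each of the two terms in Eq.~(\ref{eq:main}) equals $b\sqrt{3\log(k)\sum_t\alpha(G_t)}$. In \cite{MS11}, this expression is given as the value of their sum. The slip does not affect the rate. However, the next result shows that no analysis can recover the printed constant.

\begin{theorem}\label{thm:lower}
Let $k=2$ and $b=1$, let every $G_t$ be complete, and let the observations be exact. For all large enough $T$ and any admissible inputs $s(t)$, there are rewards on which Algorithm~\ref{alg:elp} with the tuned $\beta$ has expected regret greater than $b\sqrt{3\log(k)\sum_t\alpha(G_t)}$.
\end{theorem}

\section{Examples}

We illustrate the set $S$ of accepted actions on two graphs.

First, let $G$ be a disjoint union of $n$ cliques. This includes the experts setting ($n=1$) and the bandit setting ($n=k$). Here $S$ consists of the first action drawn from each clique, so $i\in S$ with probability exactly $p_i/p(N_i)$. We get $\sum_i p_i/p(N_i)=1/m(G)=\alpha(G)=n$, and the experiment loses nothing.

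Second, let $G$ be a directed triangle. Then $S$ always has two elements, matching $\mas(G)=2$, while $\alpha(G)=1$ and $m(G)=2/3$. So the inequality $m(G)\ge1/\alpha(G)$, which \cite{MS11} also invokes for directed graphs, can fail for them. The experiment supplies the correct substitute, $m(G)\ge 1/\mas(G)$.

\section{Discussion}

We showed that the guarantee for ELP follows from one sampling experiment and a one-round estimate of the potential. The only property of the graph that we used is a bound on the length of a sequence of actions in which no action is revealed by an earlier one. For undirected graphs, the maximal length is $\alpha(G)$. For directed graphs it can be much larger, and other algorithms are known to achieve a dependence on $\alpha(G)$ at the price of extra logarithmic factors \cite{ACGM13,ACDK15}. We leave open whether those bounds have an equally short sampling proof.

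\appendix
\section{Proofs}

\subsection{Proof of Thm.~\ref{thm:main}}

We begin with the sampling experiment, which is the only lemma we need.

\begin{lemma}\label{lem:set}
For any undirected graph $G$ on $[k]$ and any distribution $p$ with positive entries,
\[
m(G)\ge\frac{1}{\alpha(G)}
\qquad\text{and}\qquad
\sum_{i=1}^k\frac{p_i}{p(N_i)}\le\alpha(G).
\]
\end{lemma}

\begin{proof}
Start with $S=\emptyset$, and draw actions independently from $p$ until all have appeared. When $i$ is drawn, add it to $S$ unless $S$ already meets $N_i$. Then $S$ is independent, so $|S|\le\alpha(G)$.

In the end $S$ meets every $N_i$, so the uniform distribution on $S$ shows that $m(G)\ge1/\alpha(G)$. With probability $p_i/p(N_i)$, the first draw that lands in $N_i$ is $i$ itself, in which case $i$ is added. Hence $\sum_i p_i/p(N_i)\le\E|S|\le\alpha(G)$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
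The first inequality of the lemma, which does not involve $p$, gives $\gamma(t)\le\beta b\,\alpha(G_t)<1$. So $p(t)$ is a distribution with positive entries.

Fix a round $t$, write $\E_t$ for expectation given the earlier rounds, and drop the argument $t$. We have $q_i\ge\gamma s(N_i)\ge\beta b$, and so $|\beta\tilde g_i|\le1$. Since $\tilde g_i$ equals $\hat g_i/q_i$ on an event of probability $q_i$ and vanishes otherwise, $\E_t[\tilde g_i]=g_i$ and $\E_t[\tilde g_i^2]\le b^2/q_i$. As $e^x\le1+x+x^2$ for $x\le1$, we get
\[
\E_t\left[e^{\beta\tilde g_i}\right]\le1+\beta c_i,
\qquad\text{where}\qquad
c_i=g_i+\frac{\beta b^2}{q_i}\in[0,2b].
\]
Now $W_{t+1}/W_t=\sum_i u_ie^{\beta\tilde g_i}$, and therefore
\begin{align*}
\frac1\beta\,\E_t\left[\log\frac{W_{t+1}}{W_t}\right]
&\le\sum_i u_ic_i
&&\text{since }\log x\le x-1\\
&\le\sum_i p_ic_i+2b\gamma
&&\text{since }u_i\le p_i+\gamma u_i\text{ and }0\le c_i\le2b\\
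&=\E_t[g_{i_t}]+\beta b^2\left(\sum_i\frac{p_i}{q_i}+\frac{2}{m(G_t)}\right)\\
&\le\E_t[g_{i_t}]+3\beta b^2\alpha(G_t)
&&\text{by Lemma~\ref{lem:set}.}
\end{align*}
Take expectations and sum over $t$. Since $W_1=1$ and $W_{T+1}\ge w_j(T+1)=\frac1k\exp(\beta\sum_t\tilde g_j(t))$,
\[
\sum_{t=1}^T g_j(t)-\frac{\log k}{\beta}
~\le~\frac{\E[\log W_{T+1}]}{\beta}
~\le~\E\left[\sum_{t=1}^T g_{i_t}(t)\right]+3\beta b^2\sum_{t=1}^T\alpha(G_t).
\]
This is Eq.~(\ref{eq:main}), and Eq.~(\ref{eq:tuned}) follows by substitution.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:directed}}

Symmetry was used only to conclude that $S$ is independent. In a directed graph, the rule for adding actions ensures that no arc goes from an earlier member of $S$ to a later one. Thus $S$ induces no directed cycle, and $|S|\le\mas(G)$. The rest of both proofs above applies word for word, with $\mas$ in place of $\alpha$. \qed

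\subsection{Proof of Thm.~\ref{thm:lower}}

Here $\alpha(G_t)=m(G_t)=q_i(t)=1$ and $\gamma(t)=\beta=\sqrt{\log(2)/(3T)}$. The quantity to be exceeded is $\sqrt{3T\log2}=\log(2)/\beta$.

Label the actions so that $\sum_t s_2(t)\ge T/2$, and let $g_1(t)=1$ and $g_2(t)=0$ for all $t$. Then $u_2(t)=1/(1+e^{\beta(t-1)})$, and the expected regret is
\begin{align*}
\sum_{t=1}^T p_2(t)
&\ge(1-\beta)\int_0^T\frac{dx}{1+e^{\beta x}}+\frac{\beta T}{2}\\
&=\frac1\beta\left((1-\beta)\left(\log2-\log(1+e^{-\beta T})\right)+\frac{\log2}{6}\right).
\end{align*}
As $T\to\infty$, we have $\beta\to0$ and $\beta T\to\infty$. So $\beta$ eventually lies in $(0,1/(2bk))$, and the factor multiplying $1/\beta$ tends to $\frac76\log2>\log2$. \qed

\end{document}
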